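# A short convergence proof for the feasible semismooth asymptotically Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Sun, Womersley and Qi for constrained semismooth equations searches along an optimal convex combination of a projected gradient direction and a projected Newton direction. When the least-squares merit function is continuously differentiable, its accumulation points are stationary. Near a BD-regular solution, its direction approaches the damped Newton direction uniformly in the steplength. If such a solution is an accumulation point, the iterates converge to it superlinearly, and quadratically under strong semismoothness.

We give a short, self-contained proof of all these results. The original local analysis estimates the optimal weight through its closed formula. We replace that estimate by one quadratic identity, which shows that near the solution, mixing in the gradient direction cannot increase the distance to the damped Newton step in the norm defined by the generalized Jacobian. The proof works on any nonempty closed convex set.

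**Key words.** semismooth equations – mixed complementarity problems – projected Newton method – convergence

**AMS subject classifications.** 90C33, 90C30, 65H10

## 1. Introduction

We consider the constrained system

$$H(x)=0,\qquad x\in X, \tag{1.1}$$

where $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $H:\mathbb R^n\to\mathbb R^n$ satisfies the following standing assumptions:

(H1) $H$ is locally Lipschitz continuous;

(H2) $\theta(x)=\frac12\|H(x)\|^2$ is continuously differentiable on $\mathbb R^n$.

Sun, Womersley and Qi [14] treat the case where $X$ is a box and $H$ is semismooth everywhere, which covers their reformulation of the mixed complementarity problem. Their algorithm is a descent method for

$$\min\{\theta(x)\mid x\in X\}. \tag{1.2}$$

A point $x\in X$ is *stationary* for (1.2) if $\nabla\theta(x)^T(y-x)\ge0$ for all $y\in X$.

Let us recall their search direction. Take $x\in X$, a matrix $V$ in the generalized Jacobian $\partial_BH(x)$ (see Section 2), and $\gamma>0$. Put $d_G=-\gamma\nabla\theta(x)$, and let $d_N$ be a *Newton direction*, that is, a solution of $H(x)+Vd=0$. With $\Pi_X$ the Euclidean projection onto $X$, define for $\lambda\in(0,1]$

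$$\bar d_G(\lambda)=\Pi_X[x+\lambda d_G]-x,\qquad \bar d_N(\lambda)=\Pi_X[x+\lambda d_N]-x. \tag{1.3}$$

The second of these need not be a descent direction. The method therefore uses

$$\bar d(\lambda)=t^*(\lambda)\bar d_G(\lambda)+[1-t^*(\lambda)]\bar d_N(\lambda), \tag{1.4}$$

where $t^*(\lambda)\in[0,1]$ is chosen so that $\bar d(\lambda)$ minimizes the model

$$q(d)=\tfrac12\|H(x)+Vd\|^2$$

on the segment joining $\bar d_G(\lambda)$ and $\bar d_N(\lambda)$. For a fixed $\eta\in(0,1)$ and $\nabla\theta(x)\ne0$, the algorithm takes $\gamma$ equal to

$$\bar\gamma(x)=\min\{1,\ \eta\theta(x)/\|\nabla\theta(x)\|^2\}. \tag{1.5}$$

The main result of [14] has three parts.

(a) Every accumulation point of the iterates is stationary [14, Theorem 4.1].

(b) If a solution $x^*$ at which $H$ is semismooth and BD-regular is an accumulation point, the iterates converge to it Q-superlinearly. The rate is Q-quadratic under strong semismoothness [14, Theorem 4.2].

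(c) Near such a solution, and for $0<\gamma\le\bar\gamma(x)$, the direction is *asymptotically Newton*: the relative error between $\bar d(\lambda)$ and $\lambda d_N$ tends to zero uniformly in $\lambda\in(0,1]$ [14, Theorem 3.2].

In [14], part (b) is deduced from (c), and (c) is the hardest step. It is proved by writing $t^*(\lambda)$ as a truncated quotient, expanding the numerator and the denominator, and distinguishing cases to obtain $t^*(\lambda)\to0$. The underlying difficulty is that $q$ is centered at $d_N$, whereas (c) concerns $\lambda d_N$.

**Example 1.1** Let $X=\mathbb R$, $H(x)=x$ and $\gamma=2$, a value larger than (1.5). Then $d_N=-x$, $d_G=-2x$, and $\bar d(\lambda)=2\lambda d_N$ for all $\lambda\le\frac12$. So minimizing $q$ does not by itself give (c).

Our proof moves the center of $q$. Up to a constant, $\frac12\|V(d-\lambda d_N)\|^2$ equals $q(d)$ minus a nonnegative multiple of the slope $\nabla\theta(x)^Td$. Passing from $\bar d_N(\lambda)$ to $\bar d(\lambda)$ does not increase $q$. Near $x^*$ it does not decrease the slope either, because (1.5) keeps the gradient step short. Hence it does not increase $\|V(d-\lambda d_N)\|$, and nothing about the size of $t^*(\lambda)$ is needed. We also obtain (b) without (c), and (a) without the projection monotonicity lemma of [6, 1] on which [14] relies.

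The closest antecedent of this argument is [14, Proposition 3.1]. There a comparison of slopes, inserted into the formula for the weight, settles the special case $x+\lambda d_N\in X$. A similar combined direction was later used in the trust-region method of Qi, Tong and Li [13], and related projected Newton-type methods were developed for semi-infinite programs [8, 11]. We do not know of an earlier proof of (c) that avoids estimating the weight, although our detailed comparison is with [14] only.

The other ingredients are classical. Lemma 2.1 is the usual local analysis of the semismooth Newton step [9, 10, 12], and it is well known that projection preserves fast local convergence [4, 15]. Comparing model values with those of a gradient step is the Cauchy decrease principle of trust-region methods [3]. We measure that decrease by Fukushima's regularized gap function [5], using a convexity comparison familiar from the analysis of gradient methods (see, e.g., [7]).

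Section 2 proves two elementary lemmas. Section 3 treats the search direction and proves (c). Section 4 states the algorithm and proves (a) and (b), and Section 5 concludes.

## 2. Properties of semismooth functions and projections

Let $\partial_BH(x)$ be the set of all limits of Jacobians $H'(x^j)$, where $x^j\to x$ through points of differentiability. Its convex hull is Clarke's generalized Jacobian $\partial H(x)$ [2]. By (H1) and Rademacher's theorem, $\partial_BH$ has nonempty values and is bounded on bounded sets. Its graph is closed by construction. Applying the chain rule at $x^j$ and passing to the limit by (H2) gives

$$\nabla\theta(x)=V^TH(x)\qquad\text{for all }V\in\partial_BH(x). \tag{2.1}$$

The function $H$ is *BD-regular* at $x^*$ if every element of $\partial_BH(x^*)$ is nonsingular. It is *semismooth* at $x^*$ if it is directionally differentiable there and

$$H(x)-H(x^*)-V(x-x^*)=o(\|x-x^*\|)\qquad\text{as }x\to x^*,\ V\in\partial H(x). \tag{2.2}$$

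It is *strongly semismooth* at $x^*$ if, in addition, this remainder is $O(\|x-x^*\|^2)$. Only these remainder estimates will be used.

*Remark.* In [14], following [12], semismoothness is defined by requiring that, for each $h$, the vector $Vh'$ have a limit $L(h)$ as $h'\to h$, $t\downarrow0$, $V\in\partial H(x^*+th')$. This implies (2.2). Indeed, by the mean value theorem [2, Proposition 2.6.5], the quotient $[H(x^*+th')-H(x^*+t^2h')]/(t-t^2)$ is a convex combination of vectors $Wh'$ with $W\in\partial H(x^*+sh')$ and $t^2\le s\le t$. It therefore tends to $L(h)$, and by (H1) so does $[H(x^*+th')-H(x^*)]/t$. Compactness of the unit sphere then gives (2.2).

We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

**Lemma 2.1** *Let $H$ be semismooth and BD-regular at a zero $x^*$. There is a constant $K$ such that, for $x$ near $x^*$, every $V\in\partial_BH(x)$ is nonsingular with $\|V\|,\|V^{-1}\|\le K$. As $e:=\|x-x^*\|\to0$, the direction $d_N=-V^{-1}H(x)$ satisfies, uniformly in $V$,*

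$$\|x+d_N-x^*\|=o(e),\qquad \|d_N\|\asymp\|H(x)\|\asymp e. \tag{2.3}$$

*If $H$ is strongly semismooth at $x^*$, then $o(e)$ can be replaced by $O(e^2)$.*

*Proof.* The bound on $\|V\|$ was noted above. If the claim about $V^{-1}$ failed, there would be $x^j\to x^*$, $V_j\in\partial_BH(x^j)$ and unit vectors $z^j$ with $V_jz^j\to0$. An accumulation point of $\{V_j\}$ would then be a singular element of $\partial_BH(x^*)$. Next,

$$x+d_N-x^*=-V^{-1}[H(x)-H(x^*)-V(x-x^*)],$$

which is $o(e)$, and $O(e^2)$ in the strongly semismooth case. Hence $\|d_N\|=e+o(e)$. Finally, $H(x)=-Vd_N$ gives $\|H(x)\|\asymp\|d_N\|$. □

The next lemma contains everything we need about the projection.

**Lemma 2.2** *Let $x\in X$, $d\in\mathbb R^n$, $\lambda\in(0,1]$ and $p=\Pi_X[x+\lambda d]-x$. Then*

*(i) $\|p\|\le\lambda\|d\|$;*

*(ii) $\|p-\lambda d\|\le\lambda\operatorname{dist}(x+d,X)$.*

*Proof.* The set $X-x$ is convex and contains $0$, and $p$ is its point nearest to $\lambda d$. Comparing $p$ with $sp$ as $s\uparrow1$ gives $p^T(p-\lambda d)\le0$, and hence (i). Comparing $p$ with $\lambda(\Pi_X[x+d]-x)$ gives (ii). □

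## 3. Properties of the search direction

Given $x\in X$ and $V\in\partial_BH(x)$, write $g=\nabla\theta(x)$. By (2.1),

$$q(d)=\theta(x)+g^Td+\tfrac12\|Vd\|^2. \tag{3.1}$$

We use only two facts about $\bar d(\lambda)$: it is a convex combination of $\bar d_G(\lambda)$ and $\bar d_N(\lambda)$, and

$$q(\bar d(\lambda))\le\min\{q(\bar d_G(\lambda)),\ q(\bar d_N(\lambda))\}. \tag{3.2}$$

If $g\neq0$ and $0<\gamma\le\bar\gamma(x)$, then Lemma 2.2(i) also gives

$$g^T\bar d_G(\lambda)\ge-\lambda\gamma\|g\|^2\ge-\lambda\theta(x). \tag{3.3}$$

We begin with nonstationary points. The following is a locally uniform version of [14, Theorem 3.1], so it yields both termination of the line search and global convergence. In it, the vector $d_N$ in (1.3) need not be a Newton direction.

**Theorem 3.1** *Let $\bar x\in X$ be nonstationary, $\sigma\in(0,1)$ and $M>0$. Let $\gamma$ be a positive continuous function of $x$ near $\bar x$. There are $c>0$, $\lambda'\in(0,1]$ and a neighborhood $\mathcal N$ of $\bar x$ such that, for all $x\in\mathcal N\cap X$, $V\in\partial_BH(x)$ and $\|d_N\|\le M$,*

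$$g^T\bar d_G(\lambda)\le-c\lambda\qquad\text{for }\lambda\in(0,1], \tag{3.4}$$

$$g^T\bar d(\lambda)<0\quad\text{and}\quad\theta(x+\bar d(\lambda))\le\theta(x)+\sigma g^T\bar d_G(\lambda)\qquad\text{for }\lambda\in(0,\lambda']. \tag{3.5}$$

*Proof.* Square the inequality of Lemma 2.2(ii) for $d=d_G=-\gamma g$, and discard the term $\|\bar d_G(\lambda)\|^2$. This gives $g^T\bar d_G(\lambda)\le-\lambda\varphi(x)$, where

$$\varphi(x)=\frac{\|d_G\|^2-\operatorname{dist}(x+d_G,X)^2}{2\gamma}=\max_{y\in X}\Big\{-g^T(y-x)-\frac{\|y-x\|^2}{2\gamma}\Big\}.$$

The first expression shows that $\varphi$ is continuous near $\bar x$. The second shows that $\varphi(\bar x)>0$: take $y$ close to $\bar x$ along a feasible descent direction. Thus (3.4) holds with $c=\varphi(\bar x)/2$ on a compact neighborhood $\mathcal N$.

On $\mathcal N$, the quantities $V$, $d_G$ and $d_N$ are bounded. By Lemma 2.2(i), the directions $\bar d_G(\lambda)$, $\bar d_N(\lambda)$ and $\bar d(\lambda)$ are therefore $O(\lambda)$. From (3.1), (3.2) and (3.4),

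$$g^T\bar d(\lambda)\le g^T\bar d_G(\lambda)+\tfrac12\|V\bar d_G(\lambda)\|^2\le\sigma g^T\bar d_G(\lambda)-(1-\sigma)c\lambda+O(\lambda^2).$$

Since $\nabla\theta$ is uniformly continuous on bounded sets,

$$\theta(x+\bar d(\lambda))=\theta(x)+g^T\bar d(\lambda)+o(\lambda).$$

Both remainders are uniform in $x$, $V$ and $d_N$. For all $\lambda$ below a common threshold $\lambda'$, the term $-(1-\sigma)c\lambda$ absorbs them, and (3.5) follows. □

The central estimate comes next. It requires neither semismoothness nor regularity.

**Proposition 3.1** *Let $x\in X$ with $g\ne0$, let $V\in\partial_BH(x)$ and $H(x)+Vd_N=0$, and let $0<\gamma\le\bar\gamma(x)$. Put $\delta=\operatorname{dist}(x+d_N,X)$. If $\delta\|g\|\le\theta(x)$, then for every $\lambda\in(0,1]$,*

$$\|V(\bar d(\lambda)-\lambda d_N)\|\le\|V(\bar d_N(\lambda)-\lambda d_N)\|\le\lambda\|V\|\delta. \tag{3.6}$$

*Proof.* Lemma 2.2(ii) gives $\|\bar d_N(\lambda)-\lambda d_N\|\le\lambda\delta$, and hence the second inequality. Since $g^Td_N=-2\theta(x)$, it also gives

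$$g^T\bar d_N(\lambda)\le-2\lambda\theta(x)+\lambda\delta\|g\|\le-\lambda\theta(x)\le g^T\bar d_G(\lambda),$$

where the last step is (3.3). Taking the convex combination (1.4), we get

$$g^T\bar d(\lambda)\ge g^T\bar d_N(\lambda). \tag{3.7}$$

For every $d$ we have $V(d-\lambda d_N)=\lambda H(x)+Vd$. Expanding the square and using (3.1),

$$\tfrac12\|V(d-\lambda d_N)\|^2=q(d)-(1-\lambda)g^Td-(1-\lambda^2)\theta(x). \tag{3.8}$$

By (3.2) and (3.7), the right side is no larger at $d=\bar d(\lambda)$ than at $d=\bar d_N(\lambda)$. This is the first inequality. □

The asymptotically Newton property now follows.

**Theorem 3.2** *Let $H$ be semismooth and BD-regular at a solution $x^*$ of (1.1). As $x\to x^*$ in $X\setminus\{x^*\}$, uniformly in $V\in\partial_BH(x)$, $0<\gamma\le\bar\gamma(x)$ and $\lambda\in(0,1]$, we have, with $d_N=-V^{-1}H(x)$,*

$$\frac{\|\bar d(\lambda)-\lambda d_N\|}{\lambda\|d_N\|}=o(1) \tag{3.9}$$

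*and*

$$\nabla\theta(x)^T\bar d(\lambda)=-2\lambda\theta(x)+\lambda\,o(\theta(x)). \tag{3.10}$$

*If $H$ is strongly semismooth at $x^*$, the right side of (3.9) can be replaced by $O(\theta(x)^{1/2})$.*

*Proof.* We use the notation of Lemma 2.1. That lemma and (2.1) give $\theta(x)\asymp e^2$ and $\|g\|\asymp\|d_N\|\asymp e$. Since $x^*\in X$, we also have $\delta\le\|x+d_N-x^*\|=o(e)$. Thus Proposition 3.1 applies near $x^*$ and yields

$$\|\bar d(\lambda)-\lambda d_N\|\le\lambda K^2\delta.$$

Dividing by $\lambda\|d_N\|$ proves (3.9). Multiplying by $\|g\|$ and using $g^Td_N=-2\theta(x)$ proves (3.10). In the strongly semismooth case $\delta=O(e^2)$, so the quotient in (3.9) is $O(e)=O(\theta(x)^{1/2})$. □

## 4. The algorithm and its convergence

The following is Algorithm 4.1 of [14] in the present notation.

**Algorithm 4.1** *(Sun, Womersley and Qi)*

**Step 0.** Fix $\rho,\sigma,\eta\in(0,1)$, $p_1>0$, $p_2>2$ and $x^0\in X$. Set $k=0$.

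**Step 1.** Put $x=x^k$, select $V\in\partial_BH(x)$, and put $g=V^TH(x)$.

**Step 2.** Stop if $x$ is stationary. Otherwise put $d_G=-\bar\gamma(x)g$.

**Step 3.** Take as $d_N$ a solution of $H(x)+Vd=0$ satisfying

$$-g^Td_N\ge p_1\|d_N\|^{p_2}. \tag{4.1}$$

If there is none, take $d_N=d_G$.

**Step 4.** With the directions (1.3) and (1.4), let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that

$$\theta(x+\bar d(\lambda))\le\theta(x)+\sigma g^T\bar d_G(\lambda). \tag{4.2}$$

**Step 5.** Put $x^{k+1}=x+\bar d(\lambda_k)$, increase $k$ by one, and return to Step 1.

The iterates stay in $X$ by convexity. Near a nonstationary point we have $g\neq0$, and so $\theta>0$ by (2.1). Hence $\bar\gamma$ is positive and continuous there. Step 3 ensures that

$$\|d_N\|\le\max\{\|g\|,\ (\|g\|/p_1)^{1/(p_2-1)}\},$$

which is locally bounded. Theorem 3.1 therefore applies to the directions of the algorithm near every nonstationary point. Taking $\bar x=x^k$ shows that Step 4 is well defined and that $\theta(x^{k+1})<\theta(x^k)$.

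Thus the algorithm either stops at a stationary point or runs indefinitely. As in [14], we analyze the second case.

**Theorem 4.1** *Under (H1) and (H2), every accumulation point of an infinite sequence $\{x^k\}$ produced by Algorithm 4.1 is stationary for (1.2).*

*Proof.* Let $\bar x\in X$ be nonstationary, and take $c$, $\lambda'$ and $\mathcal N$ from Theorem 3.1. If $x^k\in\mathcal N$, then (3.5) forces $\lambda_k\ge\rho\lambda'$. By (4.2) and (3.4),

$$\theta(x^{k+1})\le\theta(x^k)-\sigma c\rho\lambda'.$$

The sequence $\{\theta(x^k)\}$ is decreasing and nonnegative, so this can happen only finitely often. Hence $\bar x$ is not an accumulation point. □

The rate of convergence involves only $\lambda=1$, where $q$ already has the right center. Its proof therefore needs neither Proposition 3.1 nor Theorem 3.2.

**Theorem 4.2** *Assume (H1) and (H2). Let an infinite sequence $\{x^k\}$ produced by Algorithm 4.1 have an accumulation point $x^*$ with $H(x^*)=0$, at which $H$ is semismooth and BD-regular. Then $x^k\to x^*$ Q-superlinearly. If $H$ is strongly semismooth at $x^*$, the convergence is Q-quadratic.*

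*Proof.* Consider an iteration starting at $x\in X$ with $e=\|x-x^*\|>0$ small, and apply Lemma 2.1. The Newton direction passes test (4.1), because $-g^Td_N=\|H(x)\|^2\asymp e^2$, while $\|d_N\|^{p_2}=o(e^2)$.

Now $q(d)=\frac12\|V(d-d_N)\|^2$. Hence (3.2), Lemma 2.2(ii) and $x^*\in X$ give

$$\|\bar d(1)-d_N\|\le K^2\|\bar d_N(1)-d_N\|\le K^2\|x+d_N-x^*\|.$$

Therefore

$$\|x+\bar d(1)-x^*\|\le(1+K^2)\|x+d_N-x^*\|=o(e). \tag{4.3}$$

By (H1), it follows that $\theta(x+\bar d(1))=o(e^2)$, whereas $\theta(x)\asymp e^2$. For small $e$, using (3.3),

$$\theta(x+\bar d(1))\le(1-\sigma)\theta(x)\le\theta(x)+\sigma g^T\bar d_G(1).$$

So the unit steplength is accepted.

Consequently there is a ball about $x^*$ in which every iteration takes the unit step and at least halves the distance to $x^*$. The sequence enters this ball, since $x^*$ is an accumulation point. It then remains there and converges to $x^*$. By (4.3), the convergence is Q-superlinear. Under strong semismoothness, Lemma 2.1 makes the bound in (4.3) $O(e^2)$, so the convergence is Q-quadratic. □

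## 5. Conclusions

We have proved Theorems 3.1, 3.2, 4.1 and 4.2 of [14] for the unchanged algorithm and its full range of parameters. The closed formula for $t^*(\lambda)$, the expansions (3.22)–(3.26) of [14] and the ensuing case distinction are replaced by the slope comparison (3.7) and the identity (3.8). Lemma 2.2(ii) takes the place of both the local analysis of the projected Newton direction [14, Proposition 3.2] and the monotonicity lemma [14, Lemma 2.5].

The optimality of $t^*(\lambda)$ was used only through (3.2). All the results therefore hold for any weight in $[0,1]$ that satisfies (3.2). In particular, they hold if one simply takes whichever of $\bar d_G(\lambda)$ and $\bar d_N(\lambda)$ has the smaller model value.
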